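\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Unnormalized limit laws for the number of maxima among random vectors with general iid coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N_{k,n}$ be the number of strong maxima among $n$ independent vectors in $\R^k$ whose coordinates are iid with an arbitrary distribution function $F$. Jacobovic and Zuk asked, for Bernoulli coordinates, whether some choice of $k=k_n$ gives $N_{k,n}$ a non-degenerate limit law. We show that, without normalization, this happens for no $F$ and no $k_n$, even along a set of sample sizes of positive lower density. Along sets of logarithmic density one the answer changes, and for every fixed $k\geq2$ we find all the limit laws on such sets. Each is concentrated either at $0$ or on $[k!,\infty)$. This bound is sharp: $k!$ plus a Poisson variable of any mean occurs for a suitable $F$. Finally, for fixed $k\geq2$, some $F$ makes the whole sequence $N_{k,n}$ tight with no degenerate subsequential limit if and only if the Erd\H{o}s--Tur\'an conjecture on additive bases of order $k$ is false.
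\end{abstract}

\section{Introduction}

Draw $n$ vectors in $\R^k$ whose $nk$ entries are independent and share a distribution function $F$. Call a vector a (strong) maximum when no other vector of the sample is at least as large in every coordinate. Let $N_{k,n}$ be the number of maxima, and let $p_{k,n}=EN_{k,n}/n$. Jacobovic and Zuk \cite{JZ} proved that $p_{k,n}$ passes from $0$ to $1$ at $k\approx\gamma^{-1}\log n$, where $F$ enters only through the constant $\gamma$. For fixed $k\geq2$ they exhibited two extremes: $EN_{k,n}$ diverges for continuous coordinates and vanishes exponentially fast for Bernoulli coordinates. In \cite[Section 3.2]{JZ} they asked whether some $k=k_n$ gives $N_{k,n}$ a non-degenerate limit law in the Bernoulli case, and what happens for other distributions.

We determine how much room there is between these extremes for a limit law of $N_{k,n}$ itself, without centering or scaling. Along the full sequence of sample sizes there is none: for every $F$ and every $k_n$, only the constants $0$ and $1$ can be limits. If a set of sample sizes of logarithmic density zero may be discarded, then non-degenerate limits exist in every fixed dimension $k\geq2$, and we list them all. The list gives a lower bound that holds for every $F$ and is attained: such a limit is either zero or at least $k!$. The proofs start from the observation that $EN_{k,n}$ is a smoothed count of the ways to write $\log n$ as a sum of $k$ values of $-\log P(X\geq x)$, where $X\sim F$.

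For continuous $F$ and fixed $k$, the mean of $N_{k,n}$ was studied in \cite{BS} and a central limit theorem is given in \cite{BDHT}. Hwang \cite{Hwang} approximated the mean when $k$ varies. In growing dimension, Poisson limits for $n-N_{k,n}$ were recently found by Ilienko and Jin \cite{IJ}, and Gaussian and stable limits by Bhattacharjee, Ilienko, Jin and Molchanov \cite{BIJM}. These works assume continuous marginals, whereas the laws found here are produced by ties.

The closest results that we know concern $k=1$, where $N_{1,n}=0$ means that there is a tie for first place. Eisenberg, Stengle and Strang \cite{ESS} studied the oscillations of the probability of this event. For unbounded integer-valued $X$, Baryshnikov, Eisenberg and Stengle \cite{BES} showed that it converges exactly when the hazard rate tends to zero. Theorem \ref{thm:one} extends their result to all sequences of dimensions. Representing discrete samples through exponential variables is standard in that subject; see \cite{BG}. Our construction builds on the digit bases of Raikov and St\"ohr (see \cite{HR}). In number theory, Chen \cite{Chen} for $k=2$ and Tang \cite{Tang} for general $k$ constructed bases in which almost every integer has exactly $k!$ representations. We cannot use such bases directly, because a lattice makes the law of $N_{k,n}$ oscillate.

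Section \ref{sec:main} states the two main theorems and sets up the additive representation. Section \ref{sec:effect} treats the possible orders of $p_{k,n}$ and the link with the Erd\H{o}s--Tur\'an conjecture. The main theorems are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{Model description and the main results}\label{sec:main}

For $x,y\in\R^k$ write $x\preceq y$ if $x_i\leq y_i$ for all $i$. The coordinatewise maximum is $x\vee y$, and $\Sigma x\equiv x_1+\dots+x_k$. Lebesgue measure is denoted by $\Leb$. The letter $c$ stands for positive constants that do not depend on $n$ and may change from line to line.

\subsection{Problem description}

Let $X$ and $X_{ij}$, $i,j\geq1$, be iid with distribution function $F$. Put $S(x)\equiv P(X\geq x)$, $X_i^k\equiv(X_{i1},\dots,X_{ik})$ and
\[
N_{k,n}\equiv\#\{i\leq n:\ X_i^k\not\preceq X_j^k\text{ for all }j\leq n,\ j\neq i\}.
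\]
Two equal vectors eliminate each other, so $N_{k,n}$ can be zero. Note also that $N_{k,n}$ is nondecreasing in $k$. Throughout, $F$ does not depend on $n$, and limits in distribution are finite random variables.

We say that $F$ has a \emph{top atom} if the right endpoint $x_F$ of its support is an atom. We call $F$ \emph{asymptotically continuous} if it has no top atom and $P(X=x)/S(x)\to0$ as $x\uparrow x_F$. A set $\cN$ of positive integers has \emph{positive lower density} if $\liminf_{x\to\infty}\#(\cN\cap[1,x])/x>0$. It has \emph{logarithmic density one} if $\sum_{n\leq x,\,n\notin\cN}1/n=o(\log x)$.

\subsection{Main results}

\begin{theorem}\label{thm:one}
Let $F$ be any distribution function, let $k_1,k_2,\ldots$ be positive integers, and let $\cN$ have positive lower density. Then $N_{k_n,n}$ converges in distribution along $\cN$ if and only if one of the following holds.
\begin{description}
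\item[(a)] $F$ has a top atom, of mass $p$, and $np^{k_n}\to\infty$ along $\cN$. The limit is then $0$.
\item[(b)] $F$ is asymptotically continuous and $k_n=1$ for all large $n\in\cN$. The limit is then $1$.
\end{description}
If $F$ has a top atom, as in the Bernoulli case, this is true for every infinite $\cN$.
\end{theorem}

The laws that appear along sets of logarithmic density one are built from record counts.

\begin{definition}\label{def:L}
Let $k\geq2$, and let $\mathbf G=(G_1,\dots,G_{k-1})$ be distribution functions with top atoms, point masses included. Take an infinite iid sequence in $\R^{k-1}$ with law $G_1\otimes\dots\otimes G_{k-1}$. Let $R(\mathbf G)$ be the number of its terms that are not $\preceq$ any earlier term. The class $\mathcal L_k$ consists of the laws of the sums
\[
\sum_{\alpha=1}^{q}\sum_{j=1}^{k!}R_{\alpha,j},\qquad q\geq0,
\]
of independent variables $R_{\alpha,j}\sim R(\mathbf G^\alpha)$, where $\mathbf G^1,\dots,\mathbf G^q$ are such tuples.
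\end{definition}

Clearly $R(\mathbf G)\geq1$, and its mean is finite by \eqref{eq:ER} below.

\begin{theorem}\label{thm:two}
Fix $k\geq2$.
\begin{description}
\item[(a)] For any $F$, if $N_{k,n}$ converges in distribution along a set of logarithmic density one, then the limit law belongs to $\mathcal L_k$.
\item[(b)] Every law in $\mathcal L_k$ is such a limit for some $F$.
\end{description}
\end{theorem}

\begin{corollary}\label{cor}
Fix $k\geq2$, and consider limits along sets of logarithmic density one.
\begin{description}
\item[(a')] A limit in distribution of $N_{k,n}$ is either a.s.\ zero or a.s.\ at least $k!$. For every $\theta\geq0$, some $F$ gives the limit $k!+\mathrm{Poisson}(\theta)$.
\item[(b')] As $F$ varies, the finite limits of $np_{k,n}$ form the set $\{0\}\cup[k!,\infty)$.
\end{description}
\end{corollary}

\begin{remark}
A set of logarithmic density one has upper density one. Hence the lower density in Theorem \ref{thm:one} cannot be replaced by the upper density. Theorem \ref{thm:two} concerns fixed $k$ only; we do not classify the limits along such sets when $k$ varies.
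\end{remark}

\subsection{The hazard measure}\label{sec:hazard}

For a nonempty closed set $C\subset\R$, let $\fl{y}_C\equiv\sup(C\cap(-\infty,y])$. A \emph{gap} of $C$ is a component $(a,b)$ of its complement with $-\infty<a<b\leq\infty$. Let $\xi,\xi'$ and $\xi_{ij}$ be independent standard exponential variables.

Given $F$, put $H\equiv-\log S$, and let $C$ be the closure of the set of finite values of $H$. Then $0\in C\subset[0,\infty)$. Since $H$ is nondecreasing and left-continuous, we can realize $X$ as $\max\{x:H(x)\leq\xi\}$. We have $H(X)=\fl{\xi}_C$ unless $\xi$ is the right end of a gap. If $X'$ is obtained from $\xi'$ in the same way, then a.s.
\[
X\leq X'\iff\fl{\xi}_C\leq\xi'\iff\fl{\xi}_C\leq\fl{\xi'}_C .
\]
We therefore assume from now on that $X_{ij}=\fl{\xi_{ij}}_C$. Conversely, this formula defines a model for every closed $C$ with $0\in C\subset[0,\infty)$. It satisfies
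\[
P(X_1^k\succeq x)=e^{-\Sigma x},\qquad x\in C^k.
\]
The atoms $x$ of $F$ correspond to the gaps $(a,b)$ of $C$, with $P(X=x)/S(x)=1-e^{a-b}$. Thus $F$ has a top atom iff $C$ is bounded. It is asymptotically continuous iff $C$ is unbounded and the lengths of its gaps tend to zero at infinity.

The \emph{hazard measure} $\nu_C$ of a closed set $C$ is Lebesgue measure on $C$ plus an atom of mass $1-e^{a-b}$ at the left end of each gap $(a,b)$. Equivalently,
\begin{equation}\label{eq:nu}
\int f\,d\nu_C=\int_\R f(\fl{y}_C)\,e^{\fl{y}_C-y}\,dy,
\end{equation}
with integrand zero where $\fl{y}_C=-\infty$. For $a\in C$, $x\in\R$ and $t>0$, this gives
\begin{equation}\label{eq:local}
\nu_C([a-t,a))\leq t,\qquad \nu_C([a,a+1])\geq\tfrac12,\qquad \nu_C([x,x+t])\leq t+1 .
\end{equation}

Write $\nu\equiv\nu_C$ for the set $C$ of the model. Then $\nu(ds)=e^sP(X_{11}\in ds)$, and so
\begin{equation}\label{eq:mean}
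np_{k,n}=\int\phi_n(s)\,\nu^{*k}(ds),\qquad\phi_n(s)\equiv ne^{-s}(1-e^{-s})^{n-1}.
\end{equation}
For $n\geq2$ and $s\geq0$ we have
\begin{equation}\label{eq:kernel}
\phi_n(s)\leq ce^{-|s-\log n|}.
\end{equation}
Moreover, $\phi_n(\log n+s)$ converges locally uniformly to the probability density $\exp(-s-e^{-s})$.

Let $K_1,\dots,K_{k-1}$ be the compact sets that correspond to a tuple $\mathbf G$, and let $Y=(\fl{\xi_{1i}}_{K_i})_{i<k}$. In the same way,
\begin{equation}\label{eq:ER}
ER(\mathbf G)=\sum_{j\geq1}E(1-e^{-\Sigma Y})^{j-1}=Ee^{\Sigma Y}=\prod_{i<k}\nu_{K_i}(\R)<\infty.
\end{equation}

For a set $A$ of nonnegative integers, let $r_{A,k}(l)\equiv\#\{a\in A^k:\Sigma a=l\}$. Unless stated otherwise, $A$ is the set of integer parts of the elements of $C$, and $r_k\equiv r_{A,k}$. The cubes $a+[0,1)^k$, $a\in A^k$, cover $C^k$ and have $\nu^{\otimes k}$-measure at most $2^k$. The cubes $a+[0,2)^k$ have measure at least $2^{-k}$, and each point lies in at most $2^k$ of them. Hence, for fixed $k$ and large $n$,
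\begin{equation}\label{eq:dict}
c^{-1}r_k(\fl{\log n})\leq np_{k,n}\leq c\sum_{l\geq0}e^{-|l-\log n|}\,r_k(l).
\end{equation}

Finally, for nonempty closed sets write $C_m\to D$ if $\dist(y,C_m)\to\dist(y,D)$ for all $y$. Every sequence of closed sets containing $0$ has a convergent subsequence. If $C_m\to D$, then $\fl{y}_{C_m}\to\fl{y}_D$ for all but countably many $y$. Dominated convergence in \eqref{eq:nu} then shows that $\nu_{C_m}\to\nu_D$ vaguely.

\begin{remark}
The bound $k!$ fails along arbitrary subsequences. Let $C$ consist of $0$ and the numbers $a_j=(2k)^j$, and take $n=\lceil e^{ka_j}\rceil$. The number of copies of $(a_j,\dots,a_j)$ in the sample is asymptotically $\mathrm{Poisson}(1)$, and with probability tending to one no larger vector occurs. Every other $x\in C^k$ has $|\Sigma x-ka_j|\geq a_j/2$, so these points contribute $o(1)$ to \eqref{eq:mean}. The limit is therefore $\mathrm{Bernoulli}(1/e)$.
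\end{remark}

\section{The effect of the distribution $F$ in fixed dimension}\label{sec:effect}

\subsection{Tightness and the mean}

\begin{proposition}\label{prop:second}
For every $k$ there is a constant $c_k$ such that $EN_{k,n}^2\leq c_k(1+EN_{k,n})^2$ for all $F$ and $n$. Consequently, for fixed $k$ and along any set of sample sizes, $N_{k,n}$ is tight iff its mean is bounded, and convergence in distribution implies convergence of the mean to the finite mean of the limit.
\end{proposition}

\begin{proof}
The consequences follow from the Markov and Paley--Zygmund inequalities and uniform integrability. To prove the bound, let $n\geq4$. Write $x=X_1^k$, $y=X_2^k$, $a=e^{-\Sigma x}$, $b=e^{-\Sigma y}$ and $v=e^{-\Sigma(x\vee y)}$. By symmetry,
\[
EN_{k,n}(N_{k,n}-1)\leq2n^2E\left[(1-a-b+v)^{n-2};\ x\not\preceq y,\ a\leq b\right].
\]
The part with $b>1/2$ is at most $2n^22^{2-n}\leq c$. If $b\leq1/2$, then $1-a-b+v\leq(1-a)(1-b)(1+4v)$. So the part with $b\leq1/2$ and $nv\leq1$ is at most $c(EN_{k,n})^2$.

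On the remaining part we use
\[
(1-a-b+v)^{n-2}\leq2(1-a)^{n-1}e^{-n(b-v)/2}.
\]
Put $u=nb$. This part is at most $cEN_{k,n}$ provided that, uniformly in $x\in C^k$,
\begin{equation}\label{eq:I}
\int ue^{-n(b-v)/2}\,\nu^{\otimes k}(dy)\leq c,
\end{equation}
where the integral is over the $y$ with $x\not\preceq y$, $\Sigma y\leq\Sigma x$ and $nv>1$. For such $y$, let $d=\max_i(x_i-y_i)>0$. Then $v\leq be^{-d}$, and $|x_i-y_i|\leq kd$ for all $i$.

Where $d\leq1$, we have $na\leq u\leq e^kna$, so the integrand is at most $e^kna\,e^{-nad/4}$. By \eqref{eq:local}, the set where $d\leq t$ has measure at most $k(2k+1)^{k-1}t$ for $t\leq1$. This region contributes at most $c\int_0^\infty na\,e^{-nat/4}dt=4c$.

Where $d>1$, the integrand is at most $ue^{-u/4}$, and $nv>1$ forces $d<\log u$. The set where $e^{j-1}<u\leq e^j$ thus has measure at most $(2kj+1)^k$. Summing over $j\geq1$ proves \eqref{eq:I}. All the constants depend on $k$ only.
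\end{proof}

\subsection{Additive bases}

The Erd\H{o}s--Tur\'an conjecture of order $k$, stated in \cite{ET} for $k=2$, says that if $r_{A,k}(l)\geq1$ for all large $l$, then $r_{A,k}$ is unbounded. We do not settle it. The next theorem shows that it is exactly what is needed to weaken convergence to tightness in Theorem \ref{thm:one} when $k\geq2$ is fixed.

\begin{theorem}\label{thm:three}
Fix $k\geq2$.
\begin{description}
\item[(a)] Let $f:[0,\infty)\to[1,\infty)$ be nondecreasing, with $f(2x)=O(f(x))$. Some $F$ satisfies $p_{k,n}\asymp f(\log n)/n$ as $n\to\infty$ iff some set $A$ of nonnegative integers satisfies $r_{A,k}(l)\asymp f(l)$ as $l\to\infty$.
\item[(b)] Some $F$ makes $(N_{k,n})_{n\geq1}$ tight with no degenerate subsequential limit iff the Erd\H{o}s--Tur\'an conjecture of order $k$ is false.
\end{description}
\end{theorem}

\begin{proof}
(a) The assumptions give $f(l')\leq c(1+|l-l'|)^cf(l)$ for all $l,l'\geq0$. Given $A$, translate it so that its least element is $0$, take $C=A$, and apply \eqref{eq:dict}.

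Conversely, given $F$, apply \eqref{eq:dict} with $n=\lceil e^l\rceil$. The left inequality gives $r_k(l)\leq cf(l)$. For a large fixed integer $B$, the terms of the right side at distance more than $B$ from $l$ therefore add up to at most $np_{k,n}/2$. Hence $\max_{|l'-l|\leq B}r_k(l')\geq f(l)/c$ for large $l$. Put $A'=A+\{0,1,\dots,2B\}$. Increasing the first summand shows that $r_{A',k}(l+B)$ is at least this maximum. Also $r_{A',k}(l)\leq(2B+1)^k\max_{l'\leq l}r_k(l')$. Thus $r_{A',k}\asymp f$.

(b) For such an $F$, the mean is bounded by Proposition \ref{prop:second}, and it is bounded away from zero by Markov's inequality. Part (a) with $f=1$ gives a counterexample to the conjecture.

Conversely, let $C=A\ni0$ be a counterexample. Tightness follows from \eqref{eq:dict}. For large $n$, choose $z\in A^k$ with $\Sigma z=\fl{\log n}$. Let $V_j$ be the event that exactly $j$ sample vectors are $\succeq z$ and that all of them equal $z$. Since $P(X_1^k=z)\geq2^{-k}e^{-\Sigma z}$, both $P(V_1)$ and $P(V_2)$ are bounded away from zero. If $N_{k,n}$ tended to a constant along a subsequence, it would tend to that constant both given $V_1$ and given $V_2$.

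To couple these two conditional laws, take $n-1$ independent vectors conditioned not to be $\succeq z$, and call the last one $w$. Add $\{z,w\}$ or $\{z,z\}$ to the first $n-2$ of them. With probability at least $2^{-k}$ we have $w=0$, and then the first sample has exactly one more maximum than the second. This is a contradiction.
\end{proof}

\begin{remark}
T\'afula \cite[Theorem 1.3]{Tafula}, extending \cite{ErdosTetali}, proved that $r_{A,k}\asymp f$ is possible for every increasing $f$ with $f(2x)=O(f(x))$, $\log x=O(f(x))$ and $f(x)=O(x^{k-1})$. By part (a), all the corresponding orders of $p_{k,n}$ occur. They range from $(\log\log n)/n$ up to the order $(\log n)^{k-1}/n$ of the continuous case.
\end{remark}

\section{Proof of Theorem \ref{thm:one}}\label{sec:proof1}

The following Tauberian lemma is used for both main theorems.

\begin{lemma}\label{lem:tauber}
Fix $k$, $\epsilon>0$ and $\lambda\in[0,\infty)$, and let $l_m\to\infty$ be real numbers. Suppose that $\cN_m\subset[\epsilon e^{l_m},\epsilon^{-1}e^{l_m}]$ is a set of at least $\epsilon e^{l_m}$ integers, and that $\max_{n\in\cN_m}|np_{k,n}-\lambda|\to0$. Then $\nu^{*k}(l_m+\cdot)\to\lambda\Leb$ vaguely.
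\end{lemma}

\begin{proof}
Let $W=-\log(1-e^{-\Sigma X_1^k})\in(0,\infty]$, so that $p_{k,n}=Ee^{-(n-1)W}$ for $n\geq2$. Let $\rho_m$ be the measure $e^{l_m}P(e^{l_m}W\in\cdot)$ on $[0,\infty)$, and let $\hat\rho_m$ be its Laplace transform. By assumption, $t\hat\rho_m(t)\to\lambda$ uniformly on $T_m=\{(n-1)e^{-l_m}:n\in\cN_m\}$.

Every subsequence has a further subsequence along which $T_m$ converges in the Hausdorff metric to a compact set $T\subset(0,\infty)$. Counting points shows that each neighbourhood of $T$ has measure at least $\epsilon$, so $\Leb(T)\geq\epsilon$. By monotonicity, $\hat\rho_m(t)$ is bounded for each $t>\min T$. Passing to another subsequence, we may assume that $\rho_m\to\rho$ vaguely.

By the extended continuity theorem \cite[Section XIII.1]{Feller}, $\hat\rho_m\to\hat\rho$ on $(\min T,\infty)$. The convergence is locally uniform because the functions are monotone. So $\hat\rho(t)=\lambda/t$ on a set of positive measure, and by analyticity on all of $(\min T,\infty)$. It follows that the whole sequence $\rho_m$ converges to $\lambda\Leb$ on $[0,\infty)$.

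The increasing functions $u_m(w)=e^{l_m}(1-\exp(-we^{-l_m}))$ converge locally uniformly to $w$. For continuous $f$ with compact support and large $m$,
\[
\int f(s-l_m)\,\nu^{*k}(ds)=\int\frac{f(-\log u_m(w))}{u_m(w)}\,\rho_m(dw).
\]
The right side tends to $\lambda\int_0^\infty f(-\log w)\,dw/w=\lambda\int f\,d\Leb$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:one} (continuation)}

\emph{Case 1: $F$ has a top atom of mass $p$.} Here $\cN$ is any infinite set. If $np^{k_n}\to\infty$, then with probability tending to one $(x_F,\dots,x_F)$ occurs at least twice, and there are no maxima.

Otherwise $p<1$, and $np^{k_n}\leq\Lambda<\infty$ along a subsequence. We show that $N_{k_n,n}$ is not tight. By monotonicity in $k$, we may decrease $k_n$ until $p\Lambda<np^{k_n}\leq\Lambda$. Then $k_n\to\infty$, and we may assume that $np^{k_n}\to\theta>0$. Let $Y_0$ count the copies of $(x_F,\dots,x_F)$. Let $Y_j$ count the vectors whose only coordinate below $x_F$ is the $j$th. On $\{Y_0=0\}$ we have $N_{k_n,n}\geq\#\{j:Y_j=1\}$. For each fixed $h$, the variables $Y_0,\dots,Y_h$ converge to independent Poisson variables, with mean $\theta$ for $Y_0$ and $\theta(1-p)/p$ for the others. Letting $h\to\infty$ gives $\liminf P(N_{k_n,n}\geq M)\geq e^{-\theta}$ for every $M$.

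\medskip\noindent
\emph{Case 2: $F$ is asymptotically continuous.} Then $C-\log n\to\R$, and \eqref{eq:local}--\eqref{eq:kernel} give $EN_{1,n}\to1$. Since $N_{1,n}\leq1$, it tends to $1$ in probability. The set $A$ contains all large integers, so $EN_{2,n}\to\infty$ by \eqref{eq:dict}. By Proposition \ref{prop:second} and monotonicity in $k$, no subsequence with $k_n\geq2$ is tight.

\medskip\noindent
\emph{Case 3: all other $F$.} There are $\delta>0$ and gaps of length at least $\delta$ whose left ends $a_m$ tend to infinity. Suppose that $N_{k_n,n}$ converges along $\cN$. For some $\epsilon>0$ and all large $m$, the set $\cN_m=\cN\cap[\epsilon e^{a_m},e^{a_m}]$ has at least $\epsilon e^{a_m}$ elements.

We claim that $k_n$ is bounded on $\bigcup_m\cN_m$. If not, choose $n\in\cN_m$ along a subsequence so that $k_n\to\infty$ and $ne^{-a_m}\to\theta\in[\epsilon,1]$. The counts $Y_j=\#\{i\leq n:X_{ij}\geq a_m\}$ are independent and asymptotically $\mathrm{Poisson}(\theta)$. If $Y_j=1$ and $j\leq k_n$, then the vector counted by $Y_j$ is a maximum. For fixed $h$, some vector is counted by two of $Y_1,\dots,Y_h$ with probability $O(ne^{-2a_m})\to0$. Hence $N_{k_n,n}\to\infty$ in probability, a contradiction.

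After shrinking $\cN_m$ and $\epsilon$ and passing to a subsequence, we may thus assume that $k_n$ equals one value $k$ on all the sets $\cN_m$. The means converge by Proposition \ref{prop:second}. By Lemma \ref{lem:tauber}, $\nu^{*k}(a_m+\cdot)$ converges vaguely to a multiple of $\Leb$. But each of these measures has an atom of mass at least $(1-e^{-\delta})^k$ at the fixed point $(k-1)a_1$. This contradiction completes the proof. \qed

\section{Proof of Theorem \ref{thm:two}}\label{sec:proof2}

\subsection{Blocks}

Fix $k\geq2$ and a sequence $n_m\to\infty$. A \emph{block} is a sequence $z=(z_m)$ in $C^k$ such that
\[
\Sigma z_m-\log n_m\to\tau\in\R,\qquad C-z_{m,i}\to D_i\quad(1\leq i\leq k),
\]
for some $\tau$ and closed sets $D_i$. Its measure is $\mu_z\equiv\delta_\tau*\nu_{D_1}*\dots*\nu_{D_k}$.

A finite family $\mathcal Z$ of blocks is \emph{separated} if $\|z_m-z'_m\|_1\to\infty$ for all distinct $z,z'\in\mathcal Z$. It is \emph{complete} if for every $B$ there is $B'$ such that, for large $m$, each $x\in C^k$ with $|\Sigma x-\log n_m|\leq B$ lies within $B'$ of $z_m$ for some $z\in\mathcal Z$. For a separated family and a continuous $f\geq0$ with compact support,
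\begin{equation}\label{eq:blocks}
\liminf_{m\to\infty}\int f(s-\log n_m)\,\nu^{*k}(ds)\geq\sum_{z\in\mathcal Z}\int f\,d\mu_z .
\end{equation}
If the family is also complete, then the limit exists and equality holds. To see both statements, insert a continuous cutoff around each $z_m$, use the vague convergence of $\nu^{\otimes k}(z_m+\cdot)$ to $\bigotimes_i\nu_{D_i}$, and let the cutoff increase to $1$.

A block is \emph{regular} if one of the $D_i$ is $\R$ and the others are compact. After translating these compact sets so that their minima are $0$, they define a tuple $\mathbf G$, and we put $R_z\equiv R(\mathbf G)$. By \eqref{eq:ER}, a regular block has $\mu_z=(ER_z)\Leb$.

\begin{lemma}\label{lem:law}
Let $\mathcal Z$ be a separated family of regular blocks with $EN_{k,n_m}\to\sum_{z\in\mathcal Z}ER_z$. Then $N_{k,n_m}$ converges in distribution to $\sum_{z\in\mathcal Z}R_z$, where the summands are independent.
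\end{lemma}

\begin{proof}
Fix $t>0$. By moving each $z_m$ a bounded distance within $C^k$, we can arrange that the compact limit sets have minimum $0$ and that $n_me^{-\Sigma z_m}\to t$. A sample vector is $\succeq z_m$ exactly when its underlying exponential vector is. The intersection of two of these orthants has probability
\[
e^{-\Sigma(z_m\vee z'_m)}=\exp\left(-\tfrac12\left(\Sigma z_m+\Sigma z'_m+\|z_m-z'_m\|_1\right)\right)=o(1/n_m).
\]
Consider the exponential vectors in each orthant, shifted by $-z_m$. By memorylessness, these configurations converge jointly in total variation to independent samples, each consisting of a $\mathrm{Poisson}(t)$ number of standard exponential vectors. Also, the indicator of $\fl{\xi}_{C-z_{m,i}}\leq\xi'$ converges a.s.\ to that of $\fl{\xi}_{D_i}\leq\xi'$. So the order relations within each orthant converge as well.

In the limit, one coordinate is continuous and the others have the laws $\mathbf G$. We use the classical passage from maxima to records: list the vectors in decreasing order of the continuous coordinate. The number of maxima in the orthant is then the count $R_z$ restricted to the first $\mathrm{Poisson}(t)$ terms of the sequence in Definition \ref{def:L}.

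A maximum within an upper orthant is a maximum of the whole sample. Letting $t\to\infty$, we obtain
\[
\liminf_{m\to\infty}P(N_{k,n_m}\geq j)\geq P\Big(\sum_zR_z\geq j\Big),\qquad j\geq1.
\]
By assumption, $\sum_jP(N_{k,n_m}\geq j)$ converges to the finite sum of the right sides. This forces convergence for each $j$.
\end{proof}

\subsection{Proof of part (a)}\label{sec:necessity}

Let $\cN$ have logarithmic density one. By Proposition \ref{prop:second}, it suffices to prove the following statement.
\begin{quote}
$(*)$ If $np_{k,n}\to\lambda<\infty$ along $\cN$, then along some subsequence of $\cN$ the variable $N_{k,n}$ converges to a law in $\mathcal L_k$ with mean $\lambda$.
\end{quote}
For $\lambda=0$ take $q=0$. Let $\lambda>0$, so that $A$ is infinite by \eqref{eq:dict}.

\medskip\noindent
\emph{Step 1: for almost all integers, the summands are far apart.} Let $\mathcal J$ be the set of integers $l\geq0$ for which $\cN$ contains at least half of the integers in $[e^l,e^{l+1})$. Each $l\notin\mathcal J$ contributes at least a positive constant to $\sum_{n\notin\cN}1/n$, so $\mathcal J$ has natural density one. By \eqref{eq:dict}, $r_k\leq M$ on $\mathcal J$ for some $M$.

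The set $U=\{u:r_{k-1}(u)>0\}$ has density zero. Indeed, for distinct $a_1,\dots,a_h\in A$ we have $\#\{i:l-a_i\in U\}\leq\min(h,r_k(l))$. Averaging over $l$ shows that the upper density of $U$ is at most $M/h$, and $h$ is arbitrary.

For an integer $B\geq1$, call $l$ \emph{$B$-diagonal} if $l=\Sigma a$ for some $a\in A^k$ with $|a_k-a_{k-1}|\leq B$. If such an $l$ lies in $\mathcal J$, then $u=l-a_k\leq l$ satisfies
\[
1\leq r_{k-1}(u)\leq r_k(l)\leq M.
\]
Each such $u$ arises from at most $(2B+1)M$ values of $l$. Hence the $B$-diagonal integers have density zero.

We can therefore choose $l_m\in\mathcal J$ with $l_m\to\infty$ so that no integer within distance $m$ of $l_m$ is $m$-diagonal. Take $n_m\in\cN\cap[e^{l_m},e^{l_m+1})$. Along any subsequence, the coordinates of any block drift apart, so its $k!$ permutations form a separated family. Moreover, Lemma \ref{lem:tauber} gives
\begin{equation}\label{eq:flat}
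\nu^{*k}(\log n_m+\cdot)\to\lambda\Leb .
\end{equation}

\medskip\noindent
\emph{Step 2: the shape of a block.} Let $z$ be a block along a subsequence. By \eqref{eq:blocks} and \eqref{eq:flat}, $\mu_z\leq\lambda\Leb$. In particular $\mu_z$ has no atom, so one of the limit sets, say $D_k$, has no gap. Thus $D_k=\R\cap[u,\infty)$ with $-\infty\leq u\leq0$, and $\mu_z$ has the nondecreasing density
\begin{equation}\label{eq:density}
s\longmapsto(\nu_{D_1}*\dots*\nu_{D_{k-1}})\big(\{y:y\leq s-\tau-u\}\big).
\end{equation}
Its limit at $+\infty$ is $\prod_{i<k}\nu_{D_i}(\R)$, which must be finite. By \eqref{eq:local}, the sets $D_1,\dots,D_{k-1}$ are compact. Each of their hazard measures has an atom of mass $1$ at the maximum of the set, so this limit is at least $1$. Using \eqref{eq:blocks} again, we see that a separated family has at most $\lambda$ members.

\medskip\noindent
\emph{Step 3: a complete family.} Among all subsequences, and all separated families along them that are closed under permutation of the coordinates, choose a family $\mathcal Z$ of largest size. It is complete. Otherwise, along a further subsequence, there would be a block separated from all its members, and by Step 1 we could add the $k!$ permutations of that block.

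Hence $\sum_{z\in\mathcal Z}\mu_z=\lambda\Leb$. Finitely many nondecreasing densities with a constant sum are all constant. If $u$ is finite, then \eqref{eq:density} vanishes near $-\infty$ and is not constant. So every block of $\mathcal Z$ is regular, and $\lambda=\sum_zER_z$. The family is a union of orbits of size $k!$, and the law of $R_z$ is the same throughout an orbit. Lemma \ref{lem:law} now proves $(*)$. \qed

\subsection{Proof of part (b)}

For $q=0$, take Bernoulli coordinates. Let $q\geq1$, and let $K^\alpha_1,\dots,K^\alpha_{k-1}$ be the compact sets that correspond to $\mathbf G^\alpha$.

We divide the digits of a number among $k$ summands, in $q$ different ways. One summand carries a long interval, and the others carry the sets $K^\alpha_\beta$. The length of the interval must tend to infinity, so the lowest digit scales are allowed to grow slowly.

\medskip\noindent
\emph{Step 1: the set $C$.} Put $h=k^q$. For a \emph{level} $i\geq1$, let $\chi_1(i),\dots,\chi_q(i)$ be the last $q$ digits of $i$ in base $k$. A \emph{label} is a pair $(\alpha,\beta)$ with $1\leq\alpha\leq q$ and $0\leq\beta<k$. It \emph{owns} the level $i$ if $\chi_\alpha(i)=\beta$. We will use the following property.
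\begin{quote}
(P) If at most $k$ labels together own $h$ consecutive levels, then they are $(\alpha,0),\dots,(\alpha,k-1)$ for a single $\alpha$.
\end{quote}
Indeed, otherwise choose for every $\alpha$ a label $(\alpha,\beta_\alpha)$ that is absent. One of the $h$ levels has last digits $\beta_1,\dots,\beta_q$, and none of the given labels owns it.

Define the scales
\[
L_i(j)\equiv2^{\,i\max(i,\log j)},\qquad L_i\equiv2^{i^2}.
\]
Then $L_i(j)$ is nondecreasing in $j$, and $L_i(j)=L_i$ for $i\geq\log j$. Choose $j_*>h$ so large that, for $j\geq j_*$, all the sets $K^\alpha_\beta$ lie in $[0,L_1(j-h)]$ and $L_i(j)\leq L_{i+1}(j-h)$ for all $i\geq1$.

Suppose that $(\alpha,\beta)$ owns a level $j\geq j_*$. An \emph{element of label $(\alpha,\beta)$ and generation $j$} is a number
\begin{equation}\label{eq:element}
y+\sum_{i=1}^jd_iL_i(j)
\end{equation}
that satisfies two conditions:
\begin{enumerate}
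\item $y\in[0,L_1(j-h)]$ if $\beta=0$, and $y\in K^\alpha_\beta$ otherwise.
\item The digits $d_i$ are nonnegative integers with $(d_i+1)L_i(j)\leq L_{i+1}(j-h)$. They vanish at the levels that the label does not own, and $d_j\neq0$.
\end{enumerate}
We set $d_i=0$ for $i>j$. By induction on $i$,
\begin{equation}\label{eq:partial}
y+\sum_{i'<i}d_{i'}L_{i'}(j)\leq L_i(j),\qquad i\geq1.
\end{equation}
So the elements of generation $j$ form a compact subset of $[L_j,L_{j+1}]$. Let $C$ consist of all the elements together with $0$, whose digits are taken to be zero. This closed set defines $F$.

\medskip\noindent
\emph{Step 2: standard tuples cover almost every number.} Let $J$ be large and fix $\alpha$. Let $j_\beta\in(J-h,J]$ be the largest level up to $J$ that $(\alpha,\beta)$ owns. A $k$-tuple is \emph{standard of type $\alpha$} if its entries have, in some order, the labels $(\alpha,\beta)$ and the generations $j_\beta$, $0\leq\beta<k$.

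Each level has exactly one owner among these labels. The digits of the entries therefore merge into one string $d=(d_1,\dots,d_J)$. The sum of the tuple is $\sum_id_iw_i+y_0+\dots+y_{k-1}$, where
\[
w_i=L_i(j_{\chi_\alpha(i)}),\qquad 0\leq y_0\leq\sigma\equiv L_1(j_0-h),\qquad y_\beta\in K^\alpha_\beta\quad(\beta\geq1).
\]
The strings that occur are those with $d_{j_\beta}\neq0$ for all $\beta$ and
\[
0\leq d_i<M_i\equiv\fl{L_{i+1}(j_{\chi_\alpha(i)}-h)/w_i}.
\]
Since $j_\beta-h<j_{\beta'}$ for all $\beta,\beta'$, we have $\sigma\leq w_1$ and $M_iw_i\leq w_{i+1}$ for $i<J$. Hence the intervals
\[
I_\alpha(d)\equiv\sum_id_iw_i+[0,\sigma]
\]
have disjoint interiors. For each integer $a$ with $1\leq a<L_{J+1}/L_J$, the fraction of $[aL_J,(a+1)L_J]$ that they cover is
\begin{equation}\label{eq:fraction}
\frac{\sigma}{w_1}\ \prod_{i<J}\frac{M_iw_i}{w_{i+1}}\ \prod_{\beta:\,j_\beta<J}\Big(1-\frac1{M_{j_\beta}}\Big).
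\end{equation}
The first factor and the last product tend to $1$ as $J\to\infty$. In the middle product, the factors with $i\geq\log J$ equal $1$. Each of the fewer than $\log J$ other factors is at least
\[
\frac{L_{i+1}(J-2h)-L_i(J)}{L_{i+1}(J)}\geq2^{-(i+1)\log\frac{J}{J-2h}}-2^{-\log J}=1-O(J^{-1/2}).
\]
So \eqref{eq:fraction} tends to $1$. Note also that $\sigma\geq J^{1/2}$ for large $J$.

Call $x\in[L_J,L_{J+1})$ \emph{good} if both of the following hold.
\begin{description}
\item[(G1)] $\dist(x,L_{i+1}\Z)>(k+1)L_i$ for $J-h\leq i<J$.
\item[(G2)] For every $\alpha$, the point $x$ lies in some $I_\alpha(d)$, at distance at least $J^{1/4}$ from its ends.
\end{description}
We have $L_{i+1}/L_i=2^{2i+1}$. Together with the estimates above, this shows that the points within distance $1$ of a point that is not good occupy a fraction $o(1)$ of $[aL_J,(a+1)L_J]$, uniformly in $a$. They thus form a set of density zero in $[0,\infty)$. It follows that
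\[
\cN\equiv\{n:\log n\text{ is good}\}
\]
has logarithmic density one.

\medskip\noindent
\emph{Step 3: only standard tuples come near a good point.} Let $J$ be large, let $x\in[L_J,L_{J+1})$ be good, and let $b\in C^k$ satisfy $|\Sigma b-x|\leq L_{J-h}$. We show that $b$ is standard, whichever representations \eqref{eq:element} are chosen for its entries.

Condition (G1) with $i=J-1$ gives
\begin{equation}\label{eq:range}
L_J+kL_{J-1}<\Sigma b<L_{J+1}.
\end{equation}
So all the generations are at most $J$, and at the levels $i\geq J-h$ all the entries use the scales $L_i$. Let $J-h\leq i<J$. By \eqref{eq:partial}, an entry with $d_i=0$ lies in $L_{i+1}\Z+[0,L_i]$. By (G1), some entry must therefore have $d_i\neq0$.

Property (P) now shows that the labels are $(\alpha,0),\dots,(\alpha,k-1)$ for one $\alpha$. In particular, the generations are distinct. If none of them were $J$, then $\Sigma b\leq L_J+(k-1)L_{J-1}$, contrary to \eqref{eq:range}. Hence the owner of each level in $[J-h,J]$ has a nonzero digit there, and the generations are the $j_\beta$.

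\medskip\noindent
\emph{Step 4: the limit law.} Let $n_m$ enumerate $\cN$, and write $x=\log n_m\in[L_J,L_{J+1})$. For each $\alpha$, condition (G2) provides a standard tuple $z^\alpha_m$ of type $\alpha$ with sum $x$ and with $y_1=\dots=y_{k-1}=0$.

Fix $B$ and let $m$ be large. By Step 3 and (G2), every $b\in C^k$ with $|\Sigma b-x|\leq B$ is standard of some type $\alpha$ and has the same string as $z^\alpha_m$. It therefore lies within bounded distance of a permutation of $z^\alpha_m$.

In particular, replace one entry of $z^\alpha_m$ by a point of $C$ within distance $B$ of it. The other $k-1\geq1$ entries determine the type. So every representation of the new entry has the label, generation and digits of the old one. This has two consequences. First, the $qk$ entries of $z_m^1,\dots,z_m^q$ drift apart. Second, the translate of $C$ that moves the entry of label $(\alpha,\beta)$ to the origin converges to $K^\alpha_\beta$ if $\beta\neq0$, and to $\R$ if $\beta=0$.

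Thus the $q\cdot k!$ permutations of $z^1,\dots,z^q$ form a complete separated family of regular blocks. By the equality case of \eqref{eq:blocks},
\[
\nu^{*k}(\log n_m+\cdot)\to\lambda\Leb,\qquad\lambda=k!\sum_{\alpha=1}^qER(\mathbf G^\alpha).
\]

It remains to control the tails in \eqref{eq:mean}. If $|s-x|\leq L_{J-h}-1$, then the tuples with sum in $[s,s+1]$ are standard. Since $\sigma\to\infty$, they come from at most two strings of each type. They lie in a bounded number of cubes of bounded side, so $\nu^{*k}([s,s+1])\leq c$ by \eqref{eq:local}. For all other $s\geq0$ we use $\nu^{*k}([s,s+1])\leq(s+2)^k$, together with $L_{J-h}/\log x\to\infty$.

By \eqref{eq:kernel}, the part of \eqref{eq:mean} with $|s-x|>B$ is therefore at most $ce^{-B}+o(1)$. Hence $EN_{k,n_m}\to\lambda$, and Lemma \ref{lem:law} gives the required limit law. \qed

\subsubsection*{Proof of Corollary \ref{cor}}

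Since $R(\mathbf G)\geq1$, a law in $\mathcal L_k$ is concentrated at $0$ if $q=0$, and on $[k!,\infty)$ otherwise. The restrictions in (a') and (b') follow from Theorem \ref{thm:two}(a) and from $(*)$, respectively.

For attainment, Bernoulli coordinates give the limit $0$. Now take $q=1$, $K_1=[0,\theta/k!]$ and $K_\beta=\{0\}$ for $\beta\geq2$. The record values of an iid standard exponential sequence form a Poisson process of unit rate, so $R(\mathbf G)\sim1+\mathrm{Poisson}(\theta/k!)$. Theorem \ref{thm:two}(b) gives the limit $k!+\mathrm{Poisson}(\theta)$, and $np_{k,n}\to k!+\theta$ along the same set by Proposition \ref{prop:second}. \qed

\begin{thebibliography}{99}

\bibitem{JZ} R. Jacobovic and O. Zuk. A phase transition for the probability of being a maximum among random vectors with general iid coordinates. arXiv:2112.15534, 2021.

\bibitem{BS} O. Barndorff-Nielsen and M. Sobel. On the distribution of the number of admissible points in a vector random sample. \emph{Theory of Probability \& Its Applications}, 11:249--269, 1966.

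\bibitem{BDHT} Z.-D. Bai, L. Devroye, H.-K. Hwang, and T.-H. Tsai. Maxima in hypercubes. \emph{Random Structures \& Algorithms}, 27:290--309, 2005.

\bibitem{Hwang} H.-K. Hwang. Phase changes in random recursive structures and algorithms. In \emph{Probability, Finance and Insurance}, pages 82--97. World Scientific, 2004.

\bibitem{IJ} A. Ilienko and B. Jin. Pareto points in growing dimensions. arXiv:2603.18698, 2026.

\bibitem{BIJM} C. Bhattacharjee, A. Ilienko, B. Jin, and I. Molchanov. From Gaussian to stable and back: Non-Pareto points in growing dimension. arXiv:2611.01096, 2026.

\bibitem{ESS} B. Eisenberg, G. Stengle, and G. Strang. The asymptotic probability of a tie for first place. \emph{The Annals of Applied Probability}, 3:731--745, 1993.

\bibitem{BES} Y. Baryshnikov, B. Eisenberg, and G. Stengle. A necessary and sufficient condition for the existence of the limiting probability of a tie for first place. \emph{Statistics \& Probability Letters}, 23:203--209, 1995.

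\bibitem{BG} F. T. Bruss and R. Gr\"ubel. On the multiplicity of the maximum in a discrete random sample. \emph{The Annals of Applied Probability}, 13:1252--1263, 2003.

\bibitem{HR} H. Halberstam and K. F. Roth. \emph{Sequences}. Springer, second edition, 1983.

\bibitem{Chen} Y.-G. Chen. On the Erd\H{o}s--Tur\'an conjecture. \emph{Comptes Rendus Math\'ematique}, 350:933--935, 2012.

\bibitem{Tang} M. Tang. On the Erd\H{o}s--Tur\'an conjecture. \emph{Journal of Number Theory}, 150:74--80, 2015.

\bibitem{ET} P. Erd\H{o}s and P. Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{Journal of the London Mathematical Society}, 16:212--215, 1941.

\bibitem{Tafula} C. T\'afula. Representation functions with prescribed rates of growth. arXiv:2405.01530.

\bibitem{ErdosTetali} P. Erd\H{o}s and P. Tetali. Representations of integers as the sum of $k$ terms. \emph{Random Structures \& Algorithms}, 1:245--261, 1990.

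\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

\end{thebibliography}

\end{document}
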